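\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Reconstruction of maxentropic Markov chains from mixed score and probability data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maxentropic Markov chain on a given graph is determined by its Luce scores, and also by its stationary distribution. This paper asks whether it is determined by a mixture of the two: the stationary probabilities of some nodes and the scores of all the others. We answer the question for every irreducible directed graph by means of an auxiliary \emph{response graph}, which does not depend on the numerical data. If $d$ of its closed classes contain a node of known score, consistent data determine the chain when $d\le1$ and leave exactly $d-1$ free parameters otherwise. When all self-loops are present, all mixed data are consistent and determine the chain. In general, the consistent data need not form a convex set. We give a reconstruction algorithm that converges when the response graph has one closed class and the data are realized by scores within known bounds. We then study feedback on the scores. When the data determine the scores, integral feedback finds them from any initial condition if at most two probabilities are assigned, but can fail from almost every initial condition if three are. Finally, we prove that the self-repellent walk with a common power law at all nodes converges almost surely on every irreducible graph, with no reversibility or stability assumption.
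\end{abstract}

\section{Introduction}

Random motion on a network is often modeled by a Markov chain whose transition probabilities must be inferred from information attached to the nodes. Under Luce's choice axiom \cite{Luce}, each node has a positive score, and the next state is drawn among the out-neighbors of the current one in proportion to their scores. A node then carries two numbers. Its score measures how attractive it is, and its stationary probability measures how much traffic it receives.

The recovery of the scores from the whole stationary distribution was studied in \cite{Kumar}. It was later related to maximum likelihood estimation \cite{Maystre} and to matrix scaling \cite{Qu}. For undirected graphs with all self-loops, the same inversion yields the chain of maximum entropy rate \cite{George}. Bolzern, Colaneri and De Nicolao \cite{BCD} identify maxentropic chains with Luce chains on directed graphs, and observe that nonproportional score vectors can generate the same chain. They also treat the case where only some stationary probabilities are assigned, using entropy maximization to supply what is missing.

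In this paper, the missing information is supplied by scores. The stationary probabilities are known on a set $\cA$ of nodes, and the scores are known on its complement $\cU$. For example, some pages of a site may report their traffic while the others have known ratings. Alternatively, a platform may promise traffic shares to some items and leave the ranking weights of the others untouched. There is one datum per node, as in the two pure descriptions. Do these \emph{mixed data} determine the chain?

For undirected graphs, the answer follows from classical results. The stationary edge flows form an exponential family with the logarithms of the scores as natural parameters, so the mixed parametrization of such families applies \cite{BN}. On a directed graph, Luce chains still form an exponential family of Markov kernels in the sense of \cite{HW}, but the natural parameters are no longer the log-scores. In general, the map from log-scores to stationary probabilities is then not a gradient. Beyond the pure cases, the closest result known to us concerns a single node: making the transitions into it more likely raises its stationary probability \cite{Chien}. To our knowledge, the mixed problem on directed graphs has not been considered.

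A related question arises when the scores react to the traffic. Scores that increase with traffic can produce several equilibria \cite{AGN}. Scores that decrease as a power of the visit counts give the self-repellent random walk of Doshi, Hu and Eun \cite{DHE}, whose analysis builds on \cite{Benaim}. Their convergence result \cite[Theorem 4.1]{DHE} requires a reversible base chain, and assumes that the empirical distribution stays in a compact subset of the open simplex. Nonreversible chains have been handled by other mechanisms, which modify the target of a sampler \cite{HME} or keep a counter on every edge \cite{DA}.

The results are of three kinds. First, we give a necessary and sufficient combinatorial condition for consistent mixed data to determine the chain, and we parametrize all the solutions when it fails. It can fail even on graphs whose normalized scores are always unique. Second, we give a sufficient condition for all mixed data to be consistent, and a reconstruction algorithm for response graphs with one closed class. Third, we show that two is the largest number of assigned probabilities for which integral feedback always finds uniquely determined scores. We also remove both assumptions from the convergence theorem of \cite{DHE}.

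The use of a sign pattern and a connectivity condition to prove global injectivity comes from the theory of substitute goods \cite{GN,BGH}. The map from scores to stationary probabilities lacks the required pattern. The key observation is that the imbalance of probability flows has it, when written in the variables that the mixed data leave unknown.

Section 2 fixes the setting. Section 3 introduces the response graph, and Section 4 deals with uniqueness, consistency and computation. Feedback is the subject of Section 5. Section 6 uses two directed rings to exhibit nonconvexity and instability, and Section 7 lists what remains open. A limit argument for the self-repellent walk is deferred to the Appendix.

\vspace{0.5cm}
\noindent
\emph{Notation.} Vector inequalities, exponentials and logarithms are entrywise. For a set $S$ of nodes, $v_S$ is the corresponding subvector of $v$, $v(S)=\sum_{i\in S}v_i$, and $P(i,S)=\sum_{j\in S}p_{ij}$. The vector of ones is $\one$.

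\section{Preliminaries}

Let $\cM=\{1,\ldots,M\}$, $M\ge2$, and let $\Gamma$ be an irreducible nonnegative $M\times M$ matrix. Its graph has an edge $i\to j$ when $\Gamma_{ij}>0$. Aperiodicity is not needed. A score vector $x>0$ defines the Luce chain $P(x)$ with entries
\[
p_{ij}(x)=\frac{\Gamma_{ij}x_j}{\sum_l\Gamma_{il}x_l}.
\]
Its stationary distribution $\phi(x)$ is strictly positive and depends smoothly on $x$. When $\Gamma$ is an adjacency matrix, $P(x)$ is the maxentropic chain with stationary distribution $\phi(x)$, see \cite{BCD}. We write $h=\log x$ throughout.

Two distinct nodes are \emph{rivals} if they have a common in-neighbor. The connected components of the rivalry graph are called \emph{score classes}. The out-neighbors of any node lie in one score class, so multiplying the scores of a class by a constant does not change $P(x)$.

Let $\cM=\cA\cup\cU$ be a partition. \emph{Mixed data} consist of vectors $\bar\pi_\cA>0$ and $\bar x_\cU>0$, where $\bar\pi(\cA)<1$ if $\cU\ne\emptyset$ and $\bar\pi(\cA)=1$ otherwise. A score vector $x$ and its chain $P(x)$ are \emph{compatible} with the data if
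\[
\phi_\cA(x)=\bar\pi_\cA,\qquad x_\cU=\bar x_\cU .
\]
The data are \emph{consistent} if such an $x$ exists.

A \emph{closed class} of a directed graph is a strongly connected component that no edge leaves. We call a matrix $G$ \emph{compartmental} if its off-diagonal entries are nonnegative and its columns sum to zero. The graph of such a matrix has an edge $i\to j$, $i\neq j$, when $G_{ji}>0$. The following fact is standard.

\begin{lemma}
\label{le.kernel}
The kernel of a compartmental matrix has a basis with one vector for each closed class of its graph. That vector is strictly positive on the class and zero elsewhere.
\end{lemma}
\begin{proof}
The matrix $G^\top$ generates a continuous-time chain, and the stationary distributions of its closed classes lie in $\ker G$. If $Gv=0$, then $v=\lim_{s\to\infty}e^{Gs}v$. Each column of $\lim_{s\to\infty}e^{Gs}$ is a mixture of those distributions.
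\end{proof}

\section{Flow imbalance and the response graph}

For an arbitrary vector $q$ of node masses, define the imbalance
\begin{equation}
\label{eq.g}
g(q,h)=P(e^h)^\top q-q .
\end{equation}
Note that $\one^\top g=0$ identically, and that $q=\phi(e^h)$ if and only if $g(q,h)=0$ and $\one^\top q=1$. Let $B=\partial g/\partial q$ and $C=-\partial g/\partial h$. Both matrices have zero column sums, and for $j\ne i$
\[
B_{ji}=p_{ij},\qquad C_{ji}=\sum_l q_l\,p_{li}\,p_{lj}.
\]
Hence, for $q>0$, both are compartmental. The graph of $B$ is that of $\Gamma$ without self-loops. The matrix $C$ is symmetric, and its graph is the rivalry graph. In words, raising the mass of a node sends more flow to its out-neighbors, while lowering its score sends more flow to its rivals.

\begin{proposition}
\label{pr.secant}
Let $\pi=\phi(e^h)$ and $\pi'=\phi(e^{h'})$. There are compartmental matrices $\bar B$ and $\bar C=\bar C^\top$, with the same graphs as $B$ and $C$, such that
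\begin{equation}
\label{eq.secant}
\bar B(\pi'-\pi)=\bar C(h'-h).
\end{equation}
In particular, if $\pi'=\pi$, then $h'-h$ is constant on each score class and $P(e^{h'})=P(e^h)$.
\end{proposition}
\begin{proof}
The function $g$ vanishes at $(\pi,h)$ and at $(\pi',h')$. Let $\bar B$ and $\bar C$ be the averages of $B$ and $C$ over the segment joining these points. This gives \eqref{eq.secant}. Since $\bar C$ is symmetric, the indicator vectors of the score classes lie in its kernel, and by Lemma \ref{le.kernel} they span it.
\end{proof}

The last assertion recovers the known uniqueness of the chain under full information. It also shows that the number of score classes is the number of independent scalings, called L-dof in \cite{BCD}.

With mixed data, the unknown at a node of $\cU$ is its mass, and the unknown at a node of $\cA$ is its score. Accordingly, the \emph{response graph} $\cG(\cA)$ has node set $\cM$ and the following edges:
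\begin{itemize}
\item from each $u\in\cU$ to every out-neighbor of $u$ in $\Gamma$ other than $u$;
\item from each $a\in\cA$ to every rival of $a$.
\end{itemize}
A closed class of $\cG(\cA)$ contained in $\cA$ is a score class. We say that $\cA$ is \emph{regular} if $\cG(\cA)$ has exactly one closed class and this class meets $\cU$.

The response graph determines which principal minors of the sensitivity matrix $\Phi=\partial\phi(e^h)/\partial h$ vanish.

\begin{proposition}
\label{pr.minor}
For every $x>0$ and every nonempty $\cA$, $\det\Phi_{\cA\cA}\ge0$. The inequality is strict if and only if $\cA$ is regular.
\end{proposition}
\begin{proof}
Differentiating $g(\phi(e^h),h)=0$ gives $B\Phi=C$. Since $\ker B$ is spanned by a positive vector, $\eta=\Phi v$ is the unique solution of
\begin{equation}
\label{eq.lin}
B\eta=Cv,\qquad \one^\top\eta=0 .
\end{equation}
Let $v$ vanish on $\cU$ and suppose that $\eta_\cA=-\lambda v_\cA$ with $\lambda>0$. If $E$ is the diagonal projector on $\cA$, then $(B+\lambda^{-1}CE)\eta=0$. This matrix is compartmental and its graph is strongly connected. By Lemma \ref{le.kernel}, $\eta$ is a multiple of a positive vector, so $\eta=0$ and $v=0$. Thus $\Phi_{\cA\cA}$ has no negative real eigenvalue, and its determinant is nonnegative.

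Now let $G$ have the columns of $B$ on $\cU$ and those of $C$ on $\cA$. It is compartmental with graph $\cG(\cA)$. By \eqref{eq.lin}, setting $t_\cU=\eta_\cU$ and $t_\cA=-v_\cA$ identifies $\ker\Phi_{\cA\cA}$ with $\{t\in\ker G: t(\cU)=0\}$. By Lemma \ref{le.kernel}, this space is trivial exactly when $\cA$ is regular.
\end{proof}

\section{Reconstruction from mixed data}

\subsection{Uniqueness of the chain}

We begin with an example in which mixed data do not determine the transition matrix.

\begin{example}
\label{ex.nonunique}
Let
\[
\Gamma=\begin{bmatrix}0&0&1&1\\0&0&1&1\\1&0&1&0\\0&1&0&1\end{bmatrix},\qquad \cA=\{1,2\}.
\]
The rival pairs are $\{1,3\}$, $\{3,4\}$ and $\{2,4\}$. There is one score class, so the full stationary distribution determines the scores up to a common factor. With $\bar x_3=\bar x_4=1$, the vector $\phi(x)$ is proportional to
\[
\begin{bmatrix}1&1&1+1/x_1&1+1/x_2\end{bmatrix}^\top .
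\]
The data $\bar\pi_1=\bar\pi_2=1/6$ are therefore met whenever $1/x_1+1/x_2=2$, and these scores give distinct chains. The response graph has two closed classes, $\{1,3\}$ and $\{2,4\}$. Probability can be moved from one to the other without affecting the data.
\end{example}

The next theorem shows that this mechanism is the only source of ambiguity in the chain.

\begin{theorem}
\label{th.unique}
Assume that the mixed data are consistent, and let $K_1,\ldots,K_d$ be the closed classes of $\cG(\cA)$ that meet $\cU$.
\begin{itemize}
\item[(i)] All compatible chains have the same stationary probabilities outside $K_1\cup\cdots\cup K_d$.
\item[(ii)] If $d\ge1$, there are open intervals $I_1,\ldots,I_d$ and a constant $c$ such that the map $P\mapsto(\pi(K_1),\ldots,\pi(K_d))$, where $\pi$ is the stationary distribution of $P$, is a bijection from the compatible chains onto
\[
\{m\in I_1\times\cdots\times I_d:\ m_1+\cdots+m_d=c\}.
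\]
\item[(iii)] The compatible chain is unique if and only if $d\le1$. The compatible score vector is unique if and only if $\cA$ is regular.
\end{itemize}
\end{theorem}

\begin{proof}
In \eqref{eq.g}, fix $q_\cA=\bar\pi_\cA$ and $h_\cU=\log\bar x_\cU$. Regard $g$ as a function of $t\in\mathbb R^M$, where
\[
t_u=\log q_u\quad(u\in\cU),\qquad t_a=-h_a\quad(a\in\cA).
\]
Compatible score vectors correspond bijectively to zeros of $g$ with $\one^\top q=1$. The Jacobian $G(t)$ of $g$ has columns $q_uB_{\cdot u}$ and $C_{\cdot a}$. At every $t$, it is compartmental with graph $\cG(\cA)$.

\emph{Comparison of two zeros.} Let $t,t'$ be zeros of $g$, not necessarily of unit mass, and let $\bar G$ be the average of $G$ over the segment joining them. Then $\bar G(t'-t)=0$, and $\bar G$ is again compartmental with graph $\cG(\cA)$. Denote by $O$ the set of nodes that belong to no closed class. Lemma \ref{le.kernel} gives
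\begin{equation}
\label{eq.order}
t'_O=t_O,\qquad\text{and on each closed class $K$ one of }\ t'_K=t_K,\quad t'_K>t_K,\quad t'_K<t_K\ \text{ holds.}
\end{equation}
The closed classes other than $K_1,\ldots,K_d$ lie in $\cA$, where the masses are fixed. This proves (i), and shows that $c=\sum_l\pi(K_l)$ is the same for all compatible chains.

Since $K_l$ meets $\cU$, \eqref{eq.order} shows that two zeros with the same mass $q(K_l)$ agree on $K_l$. Two compatible chains with the same class masses thus have the same stationary distribution. They coincide by Proposition \ref{pr.secant}, so the map in (ii) is injective.

\emph{Range of the class masses.} Fix a zero $t^0$ of unit mass. The component $g_j$ depends on $t_i$ only if $i=j$ or $i\to j$ is an edge of $\cG(\cA)$. Hence $g_O$ depends only on $t_O$, and for a closed class $K$ the function $g_K$ depends only on $t_K$ and $t_O$. In view of \eqref{eq.order}, the zero set of $g$ is the product of $\{t^0_O\}$ and the sets
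\[
Z_K=\{t_K:\ g_K(t_K,t^0_O)=0\},
\]
one for each closed class. Let $I_l$ be the set of values of $q(K_l)$ on $Z_{K_l}$. To complete (ii), it suffices to show that $I_l$ is an open interval.

Write $K=K_l$. As $K$ is a closed class, $G_{KK}$ is compartmental with a strongly connected graph. Therefore $\one^\top g_K(t_K,t_O^0)$ does not depend on $t_K$, and so it is zero. Moreover, $G_{KK}$ has rank $|K|-1$, and its kernel is spanned by a positive vector. By the implicit function theorem, $Z_K$ is locally a smooth curve with strictly positive tangent. The mass $q(K)$ has nonzero derivative along this curve, so $I_l$ is open.

Take $m<m'$ in $I_l$, attained at $t_K<t'_K$. By \eqref{eq.order}, the set $I_l\cap[m,m']$ is the image of the compact set $\{s\in Z_K:t_K\le s\le t'_K\}$. It is thus nonempty, closed and open in $[m,m']$, and must equal $[m,m']$.

\emph{Uniqueness.} For $d=0$, the chain is unique by (i) and Proposition \ref{pr.secant}. For $d\ge1$, the set in (ii) is a nonempty open subset of an affine space of dimension $d-1$. This proves the first claim of (iii). If $\cA$ is regular, \eqref{eq.order} and the unit mass force $t'=t$. If it is not, then either $d\ge2$, or some score class lies in $\cA$ and can be rescaled freely.
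\end{proof}

\begin{remark}
Uniqueness does not depend on the values of the data, provided they are consistent, nor on the positive entries of $\Gamma$. When $d\ge2$, the undetermined probabilities are exactly those of the nodes in $(K_1\cup\cdots\cup K_d)\cap\cU$. By \eqref{eq.order}, measuring one of them in each of $d-1$ classes, in addition to the given data, determines the chain. By (ii), fewer additional probabilities never suffice.
\end{remark}

\subsection{Consistency of the data}

With all self-loops present, every positive distribution is stationary for some Luce chain \cite{Kumar,George}. The following theorem extends this property to mixed data, under a weaker hypothesis.

\begin{theorem}
\label{th.exist}
Let $\cA$ and $\cU$ be nonempty. Assume that every node of $\cA$ has a self-loop and every node of $\cU$ has an out-neighbor in $\cU$. Then, for every $\bar x_\cU>0$, the map $x_\cA\mapsto\phi_\cA(x_\cA,\bar x_\cU)$ is a diffeomorphism from the positive orthant onto
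\[
\Delta_\cA=\{\pi_\cA>0:\ \pi(\cA)<1\}.
\]
\end{theorem}

\begin{proof}
A node with a self-loop is a rival of each of its other out-neighbors. Thus $\cG(\cA)$ contains every edge of $\Gamma$ between distinct nodes, and $\cA$ is regular. The map is injective by Theorem \ref{th.unique}, and a local diffeomorphism by Proposition \ref{pr.minor}. Since $\Delta_\cA$ is connected, it remains to show that the image is closed in $\Delta_\cA$.

Let $x^{[k]}_\cU=\bar x_\cU$ and $\phi_\cA(x^{[k]})\to\bar\pi_\cA\in\Delta_\cA$. Along a subsequence, $x^{[k]}\to x\in[0,\infty]^M$, $P(x^{[k]})\to P$ and $\phi(x^{[k]})\to\pi$. Then $P^\top\pi=\pi$, so the flow $\pi_ip_{ij}$ entering any set equals the flow leaving it. We show that the subsets $T=\{i:x_i=0\}$ and $S=\{i:x_i=\infty\}$ of $\cA$ are empty.

A node $i$ with an out-neighbor outside $T$ has $P(i,T)=0$. By the hypotheses, this applies to every $i\notin T$, so no flow enters $T$. If $T\ne\emptyset$, by irreducibility it also applies to some $i\in T$. That node sends the flow $\bar\pi_i>0$ out of $T$, a contradiction.

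A node $i$ with an out-neighbor in $S$ has $P(i,S)=1$. Because of the self-loops, no flow leaves $S$, and so none enters it. The set $V=\{i\notin S:\pi_i>0\}$ is nonempty, since $\pi(\cU)>0$. A node of $V$ has no out-neighbor in $S$. All its out-neighbors then have finite positive limit scores, receive positive flow, and belong to $V$. Irreducibility gives $V=\cM$, so $S=\emptyset$. Hence $x$ is a score vector and $\phi_\cA(x)=\bar\pi_\cA$.
\end{proof}

The self-loops on $\cA$ are necessary, because a node without one has stationary probability at most $1/2$. Section \ref{se.ring} shows that the hypothesis on $\cU$ cannot simply be dropped.

\subsection{Computation of the chain}

Matrix scaling does not apply directly, since the margins on $\cU$ are unknown. The sign structure of $g$ suggests instead a procedure in the spirit of ascending auctions \cite{KC}. Masses only rise, scores only fall, and each update is made at a node that receives at least as much flow as it emits.

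\begin{algo}
\label{al.1}
\,
\begin{itemize}
\item {\bf Step 0.} The inputs are $\Gamma$, the mixed data, a tolerance $\delta\in(0,1)$ and a bound $L>1$.
\item {\bf Step 1.} Set $q=0$, $z_\cU=\bar x_\cU$, and $z_a=L$ for $a\in\cA$.
\item {\bf Step 2.} Compute $g=P(z)^\top q-q$ and choose any $j$ with $g_j\ge0$.
\item {\bf Step 3.} If $j\in\cA$, $q_j=\bar\pi_j$ and $z_j>1/L$, set $z_j\leftarrow\max\{e^{-\delta}z_j,1/L\}$ and return to Step 2.
\item {\bf Step 4.} Increase $q_j$ by the largest amount, not exceeding $\delta/M$, that preserves $\one^\top q\le1$ and, if $j\in\cA$ and $q_j<\bar\pi_j$, also preserves $q_j\le\bar\pi_j$.
\item {\bf Step 5.} If $\one^\top q=1$, output $(q,z)$. Otherwise return to Step 2.
\end{itemize}
\end{algo}

The choice in Step 2 is always possible, because $\one^\top g=0$.

\begin{theorem}
\label{th.algo}
Algorithm \ref{al.1} stops after at most $(M+2|\cA|\log L)/\delta+2|\cA|+1$ updates, and its output satisfies
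\begin{equation}
\label{eq.residual}
\|P(z)^\top q-q\|_1\le4\delta .
\end{equation}
Suppose that $\cG(\cA)$ has exactly one closed class and that some compatible $x^*$ satisfies $1/L<x^*_a<L$ for all $a\in\cA$. Then $q\to\phi(x^*)$ and $P(z)\to P(x^*)$ as $\delta\to0$. If instead the data are inconsistent, then $\liminf_{\delta\to0}\|q_\cA-\bar\pi_\cA\|_1>0$ for every $L$.
\end{theorem}

\begin{proof}
At most $M/\delta$ executions of Step 4 add the full amount $\delta/M$, and at most $|\cA|+1$ add less. Step 3 changes each score at most $2(\log L)/\delta+1$ times. This gives the count.

An update at $j$ does not decrease $g_i$ for $i\ne j$. Step 4 decreases $g_j$ by at most $\delta/M$. Step 3 multiplies each $p_{ij}$ by at least $e^{-\delta}$. The inflow of $j$ was at least $q_j$, so afterwards $g_j\ge-(1-e^{-\delta})q_j\ge-\delta q_j$. Since $q$ never decreases, the inequalities $g_i\ge-\delta(q_i+1/M)$ hold at all times. The negative entries of $g$ thus sum to at least $-2\delta$, and $\one^\top g=0$ yields \eqref{eq.residual}.

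The outputs lie in a compact set. Let $(\pi,x)$ be a limit point as $\delta\to0$. By \eqref{eq.residual}, $\pi=\phi(x)$, and clearly $x_\cU=\bar x_\cU$. For inconsistent data this forces $\pi_\cA\ne\bar\pi_\cA$, which proves the last claim.

Now assume that $x^*$ exists, and put $\pi^*=\phi(x^*)$ and $h^*=\log x^*$. By construction, $\pi_a<\bar\pi_a$ implies $x_a=L>x_a^*$, and $\pi_a>\bar\pi_a$ implies $x_a=1/L<x_a^*$. Set $t_u=\pi_u-\pi^*_u$ on $\cU$ and $t_a=h_a^*-h_a$ on $\cA$. Then $\pi_a-\pi_a^*=\gamma_at_a$ for some $\gamma_a\ge0$, and \eqref{eq.secant} becomes
\[
\sum_{u\in\cU}\bar B_{\cdot u}t_u+\sum_{a\in\cA}(\bar C_{\cdot a}+\gamma_a\bar B_{\cdot a})t_a=0 .
\]
The matrix of this system is compartmental. Its graph contains $\cG(\cA)$, and so has only one closed class. By Lemma \ref{le.kernel}, either $t\ge0$ or $t\le0$. The same then holds for $\pi-\pi^*$, which has zero sum. Hence $\pi=\pi^*$, and $P(x)=P(x^*)$ by Proposition \ref{pr.secant}.
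\end{proof}

The number of updates does not involve any mixing time. Note, however, that \eqref{eq.residual} bounds the residual and not the distance from the exact chain.

\section{Score feedback}

\subsection{Integral feedback on the assigned nodes}

Suppose that each node of $\cA$ observes its own stationary probability and corrects its score accordingly, while the scores on $\cU$ stay fixed:
\begin{equation}
\label{eq.feedback}
\dot h_a=\kappa_a\log\frac{\bar\pi_a}{\phi_a(e^h)},\qquad \kappa_a>0,\quad a\in\cA .
\end{equation}
If $\cA$ is regular and the data are consistent, Theorem \ref{th.unique} shows that there is exactly one equilibrium. To study its stability we use the planar Markus--Yamabe theorem \cite{Fessler,Gutierrez}: if a $C^1$ vector field on $\mathbb R^2$ has a zero, and the eigenvalues of its Jacobian have negative real parts at every point, then that zero is globally asymptotically stable.

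\begin{theorem}
\label{th.two}
Let $\cA$ be regular with $|\cA|\in\{1,2\}$, and let the data be consistent. For all positive gains, the equilibrium of \eqref{eq.feedback} is globally asymptotically stable.
\end{theorem}

\begin{proof}
Each $a\in\cA$ has a rival, since otherwise $\{a\}$ would be a closed class of $\cG(\cA)$. By irreducibility of $\Gamma$, every closed class of $\cG(\{a\})$ contains $a$, and therefore also its rivals. So $\{a\}$ is regular, and $\Phi_{aa}>0$ everywhere by Proposition \ref{pr.minor}. This settles the scalar case. For $|\cA|=2$, the Jacobian $-\diag(\kappa_a/\phi_a)\Phi_{\cA\cA}$ has negative trace everywhere. Its determinant is positive by Proposition \ref{pr.minor}, so the planar theorem applies.
\end{proof}

Theorem \ref{th.three} below shows that the statement is false for $|\cA|=3$, even with equal gains.

\subsection{Scores that decrease with traffic}

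A fixed score and a fixed probability can be seen as the two extreme cases of a decreasing relation between $x_i$ and $\pi_i$. Consider now congestion laws $x_i=f_i(\pi_i)$, written $x=f(\pi)$. For these, no condition on the graph is needed beyond irreducibility.

\begin{proposition}
\label{pr.congestion}
If each $f_i:(0,1]\to(0,\infty)$ is continuous and nonincreasing, then $\pi=\phi(f(\pi))$ has exactly one solution $\pi^*$.
\end{proposition}
\begin{proof}
For two solutions, $h'-h=-D(\pi'-\pi)$ with $D$ diagonal and nonnegative. By \eqref{eq.secant}, $(\bar B+\bar CD)(\pi'-\pi)=0$. This matrix is compartmental with a strongly connected graph, so $\pi'-\pi$ is a multiple of a positive vector. Its sum is zero, hence $\pi'=\pi$.

For $\varepsilon\in(0,1)$, Brouwer's theorem gives a fixed point $\pi^\varepsilon$ of $m\mapsto\phi(f(\max\{m,\varepsilon\one\}))$ in the closed simplex. Let $\pi^\varepsilon\to\pi$ along a sequence $\varepsilon\to0$, and let $T=\{j:\pi_j=0\}$. If $T\neq\emptyset$, there is an edge $i\to j$ with $i\notin T$ and $j\in T$. The score of $j$ is at least $f_j(1)$, while the scores outside $T$ remain bounded. The probability of moving from $i$ into $T$ is thus bounded away from zero, which contradicts $\pi^\varepsilon(T)\to0$. Hence $\pi>0$, and $\pi$ is a solution by continuity.
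\end{proof}

From now on let $f_j(s)=w_js^{-\alpha}$ for $s>0$, with $w_j>0$ and a common exponent $\alpha>0$. The \emph{self-repellent walk} $\sigma(k)$ starts from any node and any vector $N(0)>0$. Its visit counts and transition rule are
\[
N_j(k)=N_j(0)+\#\{1\le l\le k:\sigma(l)=j\},\qquad
{\rm Prob}\big(\sigma(k+1)=j\mid\sigma(0),\ldots,\sigma(k)\big)=p_{\sigma(k)j}\big(f(N(k))\big).
\]
The matrix $P(f(N))$ does not change when $N$ is multiplied by a positive scalar.

\begin{theorem}
\label{th.walk}
For every irreducible $\Gamma$, every $w>0$ and every $\alpha>0$, almost surely $N(k)/k\to\pi^*$ and $P(f(N(k)))\to P^*=P(f(\pi^*))$.
\end{theorem}

\begin{proof}
For $N>0$, write $p_{ij}$ for the entries of $P(f(N))$, and define
\[
r_j=\frac{N_j}{\pi_j^*},\qquad
\rho_i=\Big(\sum_jp^*_{ij}r_j^{-\alpha}\Big)^{-1/\alpha},\qquad
W(N)=\sum_i\pi_i^*\rho_i .
\]
Then $p_{ij}=p^*_{ij}(\rho_i/r_j)^\alpha$ and $\partial\rho_i/\partial N_j=\rho_ip_{ij}/N_j$. The positive function $W$ plays the role of a Lyapunov function.

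\emph{Upper bound.} By the power mean inequality, $\rho_i\le\sum_jp^*_{ij}r_j$, with equality only if $r$ is constant on the out-neighbors of $i$. Since $\pi^*$ is stationary for $P^*$,
\begin{equation}
\label{eq.upper}
W(N)\le\one^\top N,\qquad\text{with equality only if }P(f(N))=P^* .
\end{equation}

\emph{Growth bound.} Let $\nu=\phi(f(N))$ and $b_i=\nu_i/\pi_i^*$. Summing over the edges of $\Gamma$,
\[
\nabla W(N)^\top\nu=\sum_{i,j}\pi_i^*\rho_ip_{ij}\frac{\nu_j}{N_j}
=\sum_{i,j}\nu_ip_{ij}\,\frac{b_j}{b_i}\Big(\frac{p_{ij}}{p^*_{ij}}\Big)^{1/\alpha}.
\]
The weights $\nu_ip_{ij}$ form a probability distribution whose two marginals both equal $\nu$. Under it, $\log b_j-\log b_i$ has mean zero. Jensen's inequality and the nonnegativity of relative entropy give
\begin{equation}
\label{eq.growth}
\nabla W(N)^\top\nu\ \ge\ \exp\Big(\frac1\alpha\sum_{i,j}\nu_ip_{ij}\log\frac{p_{ij}}{p_{ij}^*}\Big)\ \ge\ 1 .
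\end{equation}

\emph{Conclusion.} We use Lemma \ref{le.fluid} of the Appendix. Almost surely, every sequence $n\to\infty$ has a subsequence along which $N(\lfloor ns\rfloor)/n$ converges on $[0,1]$ to a Lipschitz function $\xi(s)$. This limit satisfies $\xi(0)=0$, $\one^\top\xi(s)=s$, $\xi(s)>0$ for $s>0$, and $\dot\xi=\phi(f(\xi))$ almost everywhere.

Integrating \eqref{eq.growth} gives $W(\xi(s))\ge s-\varepsilon$ for $0<\varepsilon<s$. Hence $W(\xi(s))\ge s=\one^\top\xi(s)$, and \eqref{eq.upper} forces $P(f(\xi(s)))=P^*$ for all $s>0$. Therefore $\dot\xi=\pi^*$ almost everywhere, and $\xi(1)=\pi^*$. As the sequence was arbitrary, $N(k)/k\to\pi^*$. The transition matrices converge by continuity.
\end{proof}

\begin{remark}
Let $\Gamma$ be any irreducible stochastic matrix, with stationary distribution $\mu$, and take $w_j=\mu_j^\alpha$. Then $\pi^*=\mu$, and $\sigma(k)$ is the walk of \cite{DHE} with base chain $\Gamma$. The Lyapunov function used there relies on the closed form that $\phi$ has in the reversible case. Inequality \eqref{eq.growth} uses only the balance of the stationary flows.
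\end{remark}

\section{Particular graph topologies}

In both graphs below, $\phi(x)$ is obtained by normalizing the expected numbers of visits during one turn of a directed ring.

\subsection{Directed ring with one self-loop missing}
\label{se.ring}

Consider the ring $1\to2\to3\to4\to1$ with self-loops at nodes $1$, $3$ and $4$. Let $\cA=\{1,3\}$ and $\bar x_2=\bar x_4=1$. The only hypothesis of Theorem \ref{th.exist} that fails is that node $2$ has no out-neighbor in $\cU$.

\begin{proposition}
The data $(\bar\pi_1,\bar\pi_3)\in\Delta_\cA$ are consistent if and only if
\[
\bar\pi_3\ge\bar\pi_1\qquad\text{or}\qquad
\bar\pi_1\bar\pi_3>(\bar\pi_1-\bar\pi_3)(1-\bar\pi_1-2\bar\pi_3).
\]
\end{proposition}
\begin{proof}
We have $\phi(x)=\tau\,[\,1+x_1\quad1\quad1+x_3\quad1+1/x_1\,]^\top$, where $\tau$ is a normalizing factor. Thus $x_1=\bar\pi_1/\tau-1$ and $x_3=\bar\pi_3/\tau-1$, and the normalization reads
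\[
\tau+\frac{\tau\bar\pi_1}{\bar\pi_1-\tau}=1-\bar\pi_1-\bar\pi_3 .
\]
On $(0,\bar\pi_1)$ the left side increases from $0$ to $\infty$, so there is exactly one root with $x_1>0$. The data are consistent exactly when this root is smaller than $\bar\pi_3$. This is automatic if $\bar\pi_3\ge\bar\pi_1$. Otherwise, evaluating the left side at $\tau=\bar\pi_3$ gives the stated inequality.
\end{proof}

For $\bar\pi_3=0.1$, the values $\bar\pi_1=0.1$ and $\bar\pi_1=0.8$ are consistent, while $\bar\pi_1=0.4$ is not. The consistent set is therefore not convex. In contrast with the full-information case \cite{BCD}, no system of linear inequalities of Hall type describes it.

\subsection{Directed ring with a side cycle}

Consider the ring $1\to2\to3\to5\to6\to1$, with the side cycle $2\to4\to2$ and self-loops at nodes $1$, $5$ and $6$. Let $\cA=\{1,2,3\}$ and
\[
\bar\pi_\cA=\begin{bmatrix}0.002&0.004&0.001\end{bmatrix}^\top,\qquad
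\bar x_4=3,\quad\bar x_5=944\cdot44,\quad\bar x_6=44 .
\]

\begin{theorem}
\label{th.three}
The set $\cA$ is regular, and these data are consistent. Nevertheless, under \eqref{eq.feedback} with unit gains, $\phi_\cA$ fails to converge to $\bar\pi_\cA$ for almost every initial condition.
\end{theorem}

\begin{proof}
The edges of $\cG(\cA)$ are $1\to2$, $1\to6$, $2\to1$, $3\to4$, $4\to2$, $5\to6$ and $6\to1$. The only closed class is $\{1,2,6\}$, so $\cA$ is regular. The stationary distribution is
\[
\phi(x)=\frac1{Z}\begin{bmatrix}1+\dfrac{x_1}{x_2}&1+\dfrac{x_4}{x_3}&1&\dfrac{x_4}{x_3}&1+\dfrac{x_5}{x_6}&1+\dfrac{x_6}{x_1}\end{bmatrix}^\top,\qquad
Z=5+\frac{x_1}{x_2}+\frac{2x_4}{x_3}+\frac{x_5}{x_6}+\frac{x_6}{x_1}.
\]
At $x_\cA=\one$ we find $Z=1000$ and $\phi_\cA=\bar\pi_\cA$. At this point, $\partial Z/\partial h_\cA=-[\,43\quad1\quad6\,]$, and hence
\[
J=\frac{\partial\log\phi_\cA}{\partial h_\cA}
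=\frac1{1000}\begin{bmatrix}543&-499&6\\43&1&-744\\43&1&6\end{bmatrix}.
\]
The linearization of \eqref{eq.feedback} is $-J$, and
\[
\det(\lambda I+1000J)=\lambda^3+550\lambda^2+25\,750\lambda+16\,500\,000 .
\]
Since $550\cdot25\,750=14\,162\,500<16\,500\,000$, the Routh--Hurwitz criterion gives one negative root and two roots with positive real part. The equilibrium is hyperbolic, and its stable manifold is a curve, which has measure zero.

By Theorem \ref{th.unique} and Proposition \ref{pr.minor}, the map $h_\cA\mapsto\phi_\cA$ is a homeomorphism onto an open set. So $\phi_\cA\to\bar\pi_\cA$ only if $h_\cA$ tends to the equilibrium, that is, only on that curve.
\end{proof}

\begin{remark}
Damping does not restore stability. The iteration $x_a\leftarrow x_a(\bar\pi_a/\phi_a)^\theta$ has linearization $I-\theta J$, which is unstable for every $\theta>0$. Likewise, take $f_a(s)=(s/\bar\pi_a)^{-\alpha}$ on $\cA$ and $f_u=\bar x_u$ on $\cU$. The $\cA$-components of the averaged equation $\dot m=\phi(f(m))-m$ have a linearization similar to $-I-\alpha J$, which is unstable for large $\alpha$. The unique equilibrium of Proposition \ref{pr.congestion} can thus be unstable for the averaged dynamics when only some nodes repel.
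\end{remark}

\section{Concluding remarks}

The response graph settles, for every irreducible graph, whether consistent mixed data determine the chain and how many parameters they leave free. The other questions are answered only in part. We have no explicit description of the consistent data for a general graph. The convergence of Algorithm \ref{al.1} is proved only for response graphs with one closed class, and the bound on its cost grows like $1/\delta$. Finally, when only some nodes repel, we have shown instability of the averaged equation but have not determined the behavior of the walk itself.

\section*{Appendix}

\subsection*{Scaling limits of the visit counts}

The following argument is an instance of the fluid-limit method of queueing theory \cite{Dai}.

\begin{lemma}
\label{le.fluid}
For the self-repellent walk, the following holds almost surely. Every sequence of integers $n\to\infty$ has a subsequence along which $N(\lfloor ns\rfloor)/n$ converges uniformly on $[0,1]$ to a Lipschitz function $\xi$. The limit satisfies $\xi(0)=0$, $\one^\top\xi(s)=s$, $\xi(s)>0$ for $s>0$, and $\dot\xi=\phi(f(\xi))$ almost everywhere.
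\end{lemma}

\begin{proof}
Let $E_{ij}(k)$ be the number of transitions from $i$ to $j$ in the first $k$ steps, and let $\chi_i(l)$ be the indicator of $\sigma(l)=i$. The process
\[
E_{ij}(k)-\sum_{l<k}\chi_i(l)\,p_{ij}(f(N(l)))
\]
is a martingale with bounded increments, and so it is $o(k)$ almost surely. Fix an outcome for which this holds for all $i,j$.

The row sums and the column sums of $E(k)$ differ from $N(k)$ by bounded amounts. Apply the Arzel\`a--Ascoli theorem to the linear interpolations. Along a subsequence, $N(\lfloor ns\rfloor)/n\to\xi(s)$ and $E(\lfloor ns\rfloor)/n\to F(s)$ uniformly. The limits are nondecreasing, Lipschitz and zero at $s=0$. They satisfy
\[
\one^\top\xi(s)=s,\qquad F\one=F^\top\one=\xi .
\]
For $s<s'$, with the sums taken over $\lfloor ns\rfloor\le l<\lfloor ns'\rfloor$,
\begin{equation}
\label{eq.window}
F_{ij}(s')-F_{ij}(s)=\lim_n\frac1n\sum_l\chi_i(l)\,p_{ij}\big(f(N(l)/n)\big),\qquad
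\xi_i(s')-\xi_i(s)=\lim_n\frac1n\sum_l\chi_i(l).
\end{equation}
In these sums, $\|N(l)/n-\xi(s)\|_1\le s'-s+o(1)$.

Fix $s\in(0,1)$ at which $F$ is differentiable, and let $T=\{j:\xi_j(s)=0\}$. For $j\in T$, the function $\xi_j$ vanishes on $[0,s]$, so $\dot\xi_j(s)=0$. Let $i$ be any node with $\dot\xi_i(s)>0$. Such a node exists because $\one^\top\dot\xi(s)=1$.

Suppose that $i$ has an out-neighbor in $T$. As a positive vector $y$ tends to $\xi(s)$, the score of that neighbor diverges and the scores outside $T$ stay bounded. Thus $\sum_{j\in T}p_{ij}(f(y))\to1$. Letting $s'\downarrow s$ in \eqref{eq.window} gives $\sum_{j\in T}\dot F_{ij}(s)=\dot\xi_i(s)>0$. This is impossible, since $\dot F_{ij}(s)\le\dot\xi_j(s)=0$ for $j\in T$.

All out-neighbors $j$ of $i$ therefore have $\xi_j(s)>0$. Row $i$ of $P(f(y))$ depends only on these coordinates of $y$, and so it is defined and continuous at $\xi(s)$. By \eqref{eq.window},
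\[
\dot F_{ij}(s)=\dot\xi_i(s)\,p_{ij}(f(\xi(s))).
\]
In particular, $\dot\xi_j(s)>0$ for every out-neighbor $j$ of $i$. By irreducibility $\dot\xi(s)>0$, so $T=\emptyset$ and the last identity holds for every $i$. Summing it over $i$ shows that the probability vector $\dot\xi(s)$ is stationary for $P(f(\xi(s)))$. Finally, $\xi$ is nondecreasing and positive almost everywhere, hence positive for all $s>0$.
\end{proof}

\end{document}
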